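# The Price of Learning Values: Sharp, Depth-Free Variance Regret for AV-AIVAT

Claude

*Autonomous unpublished manuscript*

## Abstract

An evaluation that learns its value function while it runs pays for early errors in extra variance. AV-AIVAT (Li, Chen and Huang, 2026) permits such learning and calls the accumulated excess *variance regret*. Its bound on this regret grows with the number of corrections per hand and with the rarity of the least-visited information set. We determine the expected cost in finite games with payoffs in $[-B,B]$, known chance and agent kernels, and fully observed hands.

Values computed from an opponent model $Q$ add at most $4B^2\,\mathrm{KL}(P\|Q)$ to the variance under the true law $P$, at every depth. Any $N$ value learners can be combined, by a convex program on the game tree, with total regret at most $4B^2\log N$ against each of them. The constant $4$ is optimal in both statements. Against a fixed perfect-recall opponent with $m$ information sets, the worst-case regret of the best learner over $T$ hands is $\Theta(B^2m\log(1+T/m))$. For each fully mixed such opponent we also find the exact coefficient of $\log T$.

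## 1 Introduction

Comparing game-playing agents is expensive because single games are noisy. AIVAT removes much of the noise with mean-zero corrections built from a value function [2]. The best value function depends on the opponent, who is unknown when the evaluation begins. Li, Chen and Huang [1] therefore let it be refit on past hands, and they monitor the corrected payoffs with a confidence sequence (CS).

Their efficiency theorem assumes sublinear variance regret. To supply that assumption, they bound the excess variance by $4K\sigma_\star\Delta+4K^2\Delta^2$. Here $K$ counts corrections per hand, $\sigma_\star^2$ is the oracle variance, and $\Delta$ is the sup-norm value error. For a tabular opponent model this route gives regret of order $K\sqrt{T\log T/r_{\min}}$, where $r_{\min}$ is the smallest reach probability. They ask for concrete rates for tabular and neural learners, and for an analysis connecting visitation to stopping.

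We address three questions. How much variance does a wrong opponent model add? How cheaply can a good value function be found among many? Do rare information sets delay an evaluation?

**First, a model error costs at most $4B^2$ per nat.** Pinsker's inequality bounds the squared error of a single value by $2B^2\,\mathrm{KL}$. AIVAT uses a value at every correction node, yet we show that all the errors together cost at most twice that amount (Theorem 1). An explicit family of games shows that the factor two is needed.

**Second, aggregation has a depth-free price.** Exponential weighting of $N$ value functions bounded by $B$ gives regret $2(2K+1)^2B^2\log N$, and every method that averages the candidates must pay for $K$. Our protocol pays $4B^2\log N$ in expectation, even if no candidate is correct and the opponent adapts. No past-only learner has a smaller universal constant (Theorem 2).

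**Third, rare information sets are cheap.** After $n$ hands, a set with $k$ actions and reach probability $r$ contributes at most $4B^2(k-1)\min\{r,1/(n+1)\}$ to the expected excess variance of the Laplace-smoothed learner of [1]. This bound decreases as the set becomes rarer.

**Contributions.**

- We prove a sharp inequality between AIVAT variance and relative entropy, and derive from it the optimal worst-case constant for aggregating value learners.
- For tabular opponents we give the minimax regret up to absolute constants (Theorem 3). At fully mixed opponents we give its exact asymptotic coefficient (Theorem 4).
- We convert the variance bound into a finite-sample bound on the expected stopping time of an exact CS with an oracle bet (Corollary 1).

## 2 Related Work

**Value functions for evaluation.** White and Bowling [3] learn value functions offline, and Kim and Sandholm [4] show the danger of fitting them to the evaluation sample. The closest work is [1], whose interface and notion of regret we adopt. The quadratic identity (3) below is the game form of the doubly robust variance formula of Jiang and Li [5]. It sharpens the perturbation bound of [1] to $K\Delta^2$, but leaves the dependence on depth and on the sup norm.

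**Variance regret and horizon-free bounds.** Related regrets have been studied for learning sampling probabilities [6, 7]. Here the sampling law cannot be chosen, and the control variate is learned. Foster, Block and Misra [8] bound differences of expected returns by divergences between trajectory laws, with no horizon factor. Theorem 1 controls the value errors at all correction nodes together.

**Aggregation.** Regret of order $\log N$ for mixable losses is due to Vovk [9]. Van Erven, Reid and Williamson [10] characterize mixability by comparing the curvature of the Bayes risk with that of entropy, and our proof makes such a comparison. Choosing the decision and the weight update in one minimax step is an idea from [11, 12]. Our contribution is the depth-free curvature bound for AIVAT and its sharpness.

**Tools.** Lemma 1 is a martingale Carleson embedding, proved by Burkholder's method of special functions [13, 14]. The general embedding theorem gives constant $4$ in that lemma, and the separation between correction and opponent nodes lowers it to $2$. Our lower bounds use the van Trees inequality [15]. The CS is of the standard empirical-Bernstein type [16].

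## 3 Preliminaries

### 3.1 Games and opponent laws

A hand is a path from the root $\varnothing$ to a leaf of a finite tree. The evaluator observes the whole path. The payoff satisfies $|X|\le B$.

At a *correction node* $h$, chance or the evaluated agent acts with a known kernel $p_h$. Actions of probability zero are deleted. All other internal nodes are *opponent nodes*. A path contains at most $K$ correction nodes and at most $d$ opponent nodes.

An *opponent law* is a leaf distribution $P$ with $P(ha)=p_h(a)P(h)$ at every correction node. These laws form a polytope $\mathcal P$, which contains the law induced by every strategy, whatever the information sets. Write $\mu_P=\mathbb E_PX$ and $\|\cdot\|_P$ for the $L^2(P)$ norm. Logarithms are natural.

### 3.2 AIVAT corrections

For a real function $v$ on nodes, the corrected payoff of [1] is

$$Y(v)=X+\sum_{\text{correction }h}\Big(\sum_a p_h(a)v(ha)-v(hA_h)\Big).\tag{1}$$

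The sum follows the realized path, and $A_h$ is the realized action. Disabling a correction amounts to making $v$ constant on the children of $h$. We write $\sigma_P^2(v)=\operatorname{Var}_PY(v)$.

Let $\mathcal C$ be the space of node functions $C$ such that

- $C(ha)=C(h)$ at opponent nodes, and
- $C(h)=\sum_ap_h(a)C(ha)$ at correction nodes.

Each is a martingale under every opponent law, and we identify it with its leaf values. Let $\mathcal C_0$ be the subspace with $C(\varnothing)=0$. The estimators (1) are exactly $X+\mathcal C_0$, so all of them are unbiased.

Call $v$ *consistent* if $|v|\le B$, $v=X$ at leaves, and $v(h)=\sum_ap_h(a)v(ha)$ at correction nodes. These functions form a compact convex set $\mathcal V$. It contains $v^P(h)=\mathbb E_P[X\mid h]$, where any continuation is used off the support of $P$. For $v\in\mathcal V$, (1) telescopes:

$$Y(v)=v(\varnothing)+\sum_{\text{opponent }h}\big(v(hA_h)-v(h)\big).\tag{2}$$

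Put $Z^P=Y(v^P)-\mu_P$. By (2), this is a $P$-martingale that starts at zero and moves only at opponent nodes. It is therefore orthogonal to $\mathcal C$ in $L^2(P)$. With $\sigma_\star^2=\sigma_P^2(v^P)$, we obtain

$$\sigma_P^2(v)-\sigma_\star^2=\|Y(v)-Y(v^P)\|_P^2.\tag{3}$$

### 3.3 Variance regret

A *learner* chooses $v_t$ from hands $1,\dots,t-1$ and independent randomness. Against a fixed opponent, hands are i.i.d. and the expected variance regret is

$$R_T(P)=\mathbb E\sum_{t\le T}\big(\sigma_P^2(v_t)-\sigma_\star^2\big).$$

A *tabular opponent* has perfect recall and $m$ known information sets. At set $I$ it has $k_I$ actions and plays a fixed unknown law $\pi_I$. We write $P(I)$ for the probability of reaching $I$.

The *Laplace learner* uses $v^Q$, where $Q$ plays $a$ at $I$ with probability $(n_{I,a}+1)/(n_I+k_I)$. The counts come from past hands. Unless stated otherwise, it refits after every hand.

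## 4 The Aggregation Protocol

Algorithm 1 combines $N$ candidate learners. They may be frozen models or may themselves learn from past hands. Their values need not be consistent or bounded.

> **Algorithm 1: Aggregated AV-AIVAT values**
>
> **Require:** a positive probability vector $w_1$ on $\{1,\dots,N\}$.
>
> For $t=1,2,\dots$:
>
> 1. Receive the candidates $v_t^1,\dots,v_t^N$.
> 2. Find $v_t\in\mathcal V$ and, for each leaf $z$, a probability vector $u(\cdot\mid z)$ such that for all $i$ and all $P\in\mathcal P$,
> $$\mathbb E_P\big[Y(v_t)^2-Y(v_t^i)^2\big]\le4B^2\,\mathbb E_P\log\frac{u(i\mid z)}{w_{t,i}}.\tag{4}$$
> 3. Play hand $t$, observe its leaf $z_t$, and pass $Y(v_t)$ to the CS.
> 4. Set $w_{t+1}=u(\cdot\mid z_t)$.

Step 2 is a convex feasibility problem. It is solved before the hand, so $v_t$ is predictable. By (2), $|Y(v_t)|\le(2d+1)B$, which is the structural bound that [1] derives for Leduc. Against a fixed opponent, the exact certificate of [1] therefore applies to the output.

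## 5 Theory

Full proofs are in Appendices A–D.

### 5.1 Model Error: a Pinsker Inequality for AIVAT

For $C\in\mathcal C$, define

$$\Phi_PC=\sum_{\text{opponent }h}C(h)\big(v^P(hA_h)-v^P(h)\big).$$

**Lemma 1 (Embedding).** For every $P\in\mathcal P$ and $C\in\mathcal C$, we have $\|\Phi_PC\|_P^2\le2B^2\|C\|_P^2$.

**Theorem 1 (Sharp divergence bound).** In every game of Section 3, for all $P,Q\in\mathcal P$,

$$\sigma_P^2(v^Q)-\sigma_P^2(v^P)+(\mu_Q-\mu_P)^2\le4B^2\,\mathrm{KL}(P\|Q).\tag{5}$$

No constant below $4$ works for all games, even if the term $(\mu_Q-\mu_P)^2$ is dropped.

**Proof mechanism.** Move the model from $Q$ to $P$ along a line segment. The derivative of its centered oracle estimator is, up to sign, the adjoint of $\Phi$ applied to the score. Lemma 1 bounds that derivative by the Fisher information, whose weighted integral is relative entropy. The constant is approached in a game where the opponent may repeatedly flip the sign of the payoff until chance ends the hand.

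### 5.2 Aggregation: the Exact Worst-Case Price

**Theorem 2 (Depth-free aggregation).**

1. Step 2 of Algorithm 1 is always feasible. Let hand $t$ have conditional law $P_t\in\mathcal P$, which may depend arbitrarily on the past. For every $i$ and $T$,
$$\mathbb E\sum_{t\le T}\sigma_{P_t}^2(v_t)\le\mathbb E\sum_{t\le T}\sigma_{P_t}^2(v_t^i)+4B^2\log\frac1{w_{1,i}}.$$
2. For every $\eta>0$ there are a game and a constant $c$ with the following property. For each $N\ge2$ there are fixed $v^1,\dots,v^N\in\mathcal V$ such that every learner, against some fixed opponent $P$, satisfies at $T=N^2$
$$\mathbb E\sum_{t\le T}\sigma_P^2(v_t)\ge T\min_i\sigma_P^2(v^i)+(4-\eta)B^2\log N-c.$$

**Proof mechanism.** A mixture of the constraints (4) is a joint law of a candidate and a hand. Answer it with the oracle values of the hand's marginal law and with the posterior on candidates. Theorem 1 charges the excess variance to the mutual information. For Part 2, we discretize a one-parameter family of opponents that nearly attains (5).

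For example, the regret against the best value network describable in $b$ bits is at most $4B^2b\log2$, at every horizon.

**Remark 1 (Averaging pays for depth).** Let the opponent choose one of two branches, each followed by $K$ fair coins and payoff zero. Candidate $i$ is zero on branch $i$ and values the coin outcomes at $\pm B$ on the other branch. Any convex combination of the two has variance at least $KB^2/4$ on one branch, where one candidate has variance zero.

### 5.3 Tabular Opponents: What Visitation Costs

**Theorem 3 (Minimax regret).** Consider tabular opponents.

1. After $n$ hands, the Laplace learner satisfies
$$\mathbb E\,\sigma_P^2(v_{n+1})-\sigma_\star^2\le4B^2\sum_I(k_I-1)\min\Big\{P(I),\frac1{n+1}\Big\}.$$
2. In every game, an explicit learner has $R_T(P)\le9B^2m\log(1+T/m)$ for all $T$ and all tabular opponents, whatever the numbers of actions.
3. For every $m$ there is a game with $m$ binary information sets in which every learner has, for all $T$,
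$$\sup_PR_T(P)\ge\tfrac13B^2m\log\Big(1+\frac T{4m}\Big).$$

The next result concerns a single game and opponent. Let $\Pi$ be the orthogonal projection onto $\mathcal C_0$ in $L^2(P)$. Let $G_{I,a}$ equal $v^P(ha)-v^P(h)$ on paths through $h\in I$, whichever action is taken there, and zero on paths that miss $I$. Define

$$\Gamma(P)=\sum_I\frac1{P(I)}\sum_a\pi_I(a)\,\|\Pi G_{I,a}\|_P^2.$$

**Theorem 4 (Exact coefficient).** Fix a game and a tabular opponent that gives every action positive probability. The Laplace learner has $R_T(P)=(\Gamma(P)+o(1))\log T$. For every learner and every neighborhood $U$ of this opponent among tabular opponents,

$$\liminf_{T\to\infty}\ \sup_{P'\in U}\frac{R_T(P')}{\log T}\ge\Gamma(P).$$

Moreover, $\Gamma(P)\le B^2m$.

**Proof mechanism.** The squared estimation error at $I$ is of order $1/(nP(I))$, and it affects a fraction $P(I)$ of hands. The two reach factors cancel. A sup-norm analysis keeps the first and discards the second.

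The doubling schedule of [1] pays $\Gamma(P)+o(1)$ per epoch by the same proof. When $\Gamma(P)>0$, its regret is thus $1/\log2\approx1.44$ times the optimum asymptotically.

### 5.4 From Variance Regret to Stopping

Let $Q_t$ be the Laplace model before hand $t$. Put $Y_t=Y(v^{Q_t})$ and $Z_t=Y_t-\mu_{Q_t}$. By (2), $|Z_t|\le B_Z:=2dB$. For a fixed bet $0<\lambda<1/B_Z$, report the running mean of the $Y_t$ with half-width

$$\frac{\log(2/\alpha)}{\lambda t}+\frac{\lambda}{2(1-\lambda B_Z)\,t}\sum_{s\le t}Z_s^2.\tag{6}$$

**Corollary 1 (Finite-sample delay).** Against a tabular opponent, (6) is an exact $(1-\alpha)$ CS. Suppose $\sigma_\star>0$ and use the oracle bet $\lambda=\varepsilon/(\sigma_\star^2+B_Z\varepsilon)$. The first time $\tau$ at which (6) is at most $\varepsilon$ has finite mean, and

$$\mathbb E\tau\le\frac{2(\sigma_\star^2+B_Z\varepsilon)\log(2/\alpha)}{\varepsilon^2}+2+\frac{4B^2}{\sigma_\star^2}\sum_I(k_I-1)\log\big(1+P(I)\,\mathbb E\tau\big).$$

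The same proof gives the first two terms alone for oracle values. The last term is the charge for learning. For a fixed game, opponent and level, it is $O(\log(1/\varepsilon))$ hands.

## 6 Discussion

Theorem 1 turns any log-loss guarantee for an opponent model into a variance guarantee, provided the values are exact expectations under that model. Theorems 1 and 2 ignore information sets. They therefore also cover several opponents, or an agent with an unknown kernel, by treating all such decisions as opponent nodes.

The results have three limits.

- The regret bounds hold in expectation, whereas the transfer theorem of [1] assumes a pathwise bound. Corollary 1 makes the transfer directly, and its range term still depends on depth.
- Algorithm 1 works on the whole tree and all candidates. It establishes the statistical price, but is not a practical method for no-limit hold'em.
- The oracle and the lower bounds refer to the past-only interface (1). They do not address imaginary observations or estimators that rescore earlier hands.

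## 7 Conclusion

Learning values during an AV-AIVAT evaluation costs at most $4B^2$ in expected variance per nat, and some games come arbitrarily close to this price. For tabular opponents the total cost grows only logarithmically in the number of hands. Neither deep trees nor rare information sets change that rate.

## A Proofs for the Divergence Bound

### A.1 Proof of Lemma 1

Scale so that $B=1$, and define

$$f(x)=\begin{cases}\frac34+x^2,&|x|\le\frac12,\\[2pt]\big(\frac32-|x|\big)^{-1},&\frac12\le|x|\le1.\end{cases}$$

The function $f$ is continuously differentiable and has three properties.

- It satisfies $0<f\le2$.
- The function $f(x)-x^2$ is convex, because $f''\ge2$ on each piece.
- The function $1/f$ is concave. It is linear on the outer pieces, and on the inner piece $(1/f)''=(6x^2-\frac32)/f^3\le0$.

The map $(c,y)\mapsto c^2/y$ is convex and nonincreasing in $y>0$. By the third property, $U(c,x)=c^2f(x)$ is therefore jointly convex.

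Follow $U(C(h),v^P(h))$ along a hand. At a correction node both arguments take a martingale step, so the mean of $U$ does not decrease. At an opponent node $C$ is constant, so the second property raises the mean by at least $C(h)^2\operatorname{Var}(v^P(hA_h)\mid h)$. Since $U\ge0$ at the root,

$$2\|C\|_P^2\ge\mathbb E_PU(C,X)\ge\sum_{\text{all opponent }h}P(h)\,C(h)^2\operatorname{Var}\big(v^P(hA_h)\mid h\big).$$

The right side equals $\|\Phi_PC\|_P^2$ by orthogonality of martingale increments. ∎

### A.2 The derivative of the oracle

Extend $Z^P$ and $\Phi_PC$ to internal nodes by their partial sums. Then $Z^PC-\Phi_PC\in\mathcal C_0$. Indeed, it vanishes at the root and is unchanged at opponent nodes. At a correction node its increment is $Z^P(h)(C(hA_h)-C(h))$, which has mean zero.

Take a smooth curve of full-support laws in $\mathcal P$, with score $L=\dot P/P$. Each member of $\mathcal C$ has constant mean along the curve, so $L$ is orthogonal to $\mathcal C$. Hence $\mathbb E_P[LZ^PC]=\mathbb E_P[L\,\Phi_PC]$.

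The values $v^P$ are rational functions of $P$, so we may differentiate $\mathbb E_P[Z^PC]=0$. Since $Z^P\in X+\mathcal C$, we get $\dot Z\in\mathcal C$ and

$$\mathbb E_P[\dot ZC]=-\mathbb E_P[LZ^PC]=-\mathbb E_P[L\,\Phi_PC]\qquad(C\in\mathcal C).\tag{7}$$

The derivative $\dot Y$ of $Y(v^P)$ lies in $\mathcal C_0$ and differs from $\dot Z$ by a constant. It therefore satisfies (7) for $C\in\mathcal C_0$.

Taking $C=\dot Z$ in (7), Cauchy–Schwarz and Lemma 1 give

$$\|\dot Z\|_P^2\le2B^2\|L\|_P^2.\tag{8}$$

### A.3 Proof of inequality (5)

Assume $P\ll Q$, since otherwise the divergence is infinite. After deleting the opponent actions that $Q$ never takes, $Q$ has full support. So does $M_s=Q+s(P-Q)\in\mathcal P$ for $0\le s<1$. Its score is $L_s=(P-Q)/M_s$.

Let $Z_s=Z^{M_s}$ and $\varphi(s)=\mathbb E_PZ_s^2$. We have $P=(1+(1-s)L_s)M_s$, and $Z_s$ is orthogonal to $\dot Z_s$ under $M_s$. Equations (7) and (8) give

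$$-\varphi'(s)=-2(1-s)\,\mathbb E_{M_s}[L_sZ_s\dot Z_s]=2(1-s)\|\dot Z_s\|_{M_s}^2\le4B^2(1-s)\|L_s\|_{M_s}^2.$$

The function $s\mapsto\mathrm{KL}(M_s\|Q)$ and its derivative vanish at zero, and its second derivative is $\|L_s\|_{M_s}^2$. Taylor's formula and monotone convergence yield

$$\int_0^1(1-s)\|L_s\|_{M_s}^2\,ds=\mathrm{KL}(P\|Q).$$

Finally, $\varphi(0)=\sigma_P^2(v^Q)+(\mu_Q-\mu_P)^2$. By (2), $Z_s\to Z^P$ on the support of $P$ as $s\uparrow1$, so $\varphi(s)\to\sigma_P^2(v^P)$. Integrating proves (5). ∎

### A.4 The constant is sharp

Take $B=1$ and $0<\delta<\frac12$. A sign $\xi$ starts at $+1$. In each round $j=0,\dots,n-1$, the opponent keeps or flips it. Chance then ends the hand with probability $2\delta$ and pays $\xi$. A hand that survives all rounds pays $\xi/2$.

Let $P$ flip with probability $\delta/(1+2\delta)$. Backward induction gives $v^P=\xi/2$ at opponent nodes and $v^P=(\frac12+\delta)\xi$ at chance nodes. Each opponent step thus has variance $\delta+\delta^2$.

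Define $C$ as follows:

- $C=(1-\delta)^{-j}$ at the opponent and chance nodes of round $j$;
- $C=\frac12(1-\delta)^{-j-1}$ when chance ends the hand in round $j$;
- $C=(1-\delta)^{-n}$ when the hand survives.

Since $2\delta\cdot\frac12+(1-2\delta)=1-\delta$, we have $C\in\mathcal C$. Put $r=(1-2\delta)/(1-\delta)^2$, so that $1-r=\delta^2/(1-\delta)^2$. As $n\to\infty$,

$$\|C\|_P^2=\frac{\delta}{2(1-\delta)^2}\sum_{j<n}r^j+r^n\to\frac1{2\delta},\qquad\|\Phi_PC\|_P^2=(\delta+\delta^2)\sum_{j<n}r^j\to\frac{(1+\delta)(1-\delta)^2}{\delta}.$$

Let $C_0=C-1\in\mathcal C_0$ and $L=\Phi_PC_0=\Phi_PC-Z^P$. Then $\|C_0\|_P\le\|C\|_P$ and $\|L\|_P\ge\|\Phi_PC\|_P-1$. For any $\kappa>0$, taking $\delta$ small and then $n$ large gives $\|L\|_P^2>(2-\kappa)\|C_0\|_P^2$.

The martingale $L$ has mean zero and moves only at opponent nodes. Hence $P_\theta=(1+\theta L)P$ is a full-support opponent law for small $|\theta|$. By (7), $\mathbb E_P[\dot YC_0]=-\|L\|_P^2$ at $\theta=0$. Cauchy–Schwarz gives, after restoring the scale,

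$$\frac{\|\dot Y\|_P^2}{\|L\|_P^2}>(2-\kappa)B^2.\tag{9}$$

By (3), the excess variance of $v^{P_\theta}$ under $P$ is $\theta^2\|\dot Y\|_P^2+o(\theta^2)$. Also $\mathrm{KL}(P\|P_\theta)=\frac12\theta^2\|L\|_P^2+o(\theta^2)$. Their ratio exceeds $(4-2\kappa)B^2$ for small $\theta\ne0$. This completes the proof of Theorem 1. ∎

## B Proofs for Aggregation

### B.1 Proof of Theorem 2, Part 1

**Feasibility.** Drop the index $t$ and suppose $w>0$. Let $F_{i,P}(v,u)$ be the left side of (4) minus the right side. It is linear in $P$, so only the finitely many vertices of $\mathcal P$ matter. It is finite and convex on $\mathcal D=\mathcal V\times\{u:u>0\}$. The minimax theorem for finitely many convex functions gives

$$\inf_{\mathcal D}\max_{i,P}F_{i,P}=\max_\beta\inf_{\mathcal D}\sum_{i,P}\beta_{i,P}F_{i,P},$$

where $\beta$ ranges over probability vectors.

A given $\beta$ determines a marginal $\nu$ on candidates and, when $\nu_i>0$, a conditional mixture $M_i\in\mathcal P$. Put $M=\sum_i\nu_iM_i\in\mathcal P$. For $0<\kappa<1$, choose

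$$v=v^M,\qquad u(i\mid z)=(1-\kappa)\frac{\nu_iM_i(z)}{M(z)}+\frac\kappa N,$$

with $u$ uniform where $M(z)=0$. All estimators (1) have the same mean, and $v^{M_i}$ minimizes variance under $M_i$. Theorem 1 therefore gives

$$\sum_i\nu_i\,\mathbb E_{M_i}\big[Y(v^M)^2-Y(v^i)^2\big]\le4B^2\sum_i\nu_i\,\mathrm{KL}(M_i\|M).$$

For the right side of (4),

$$\sum_i\nu_i\,\mathbb E_{M_i}\log\frac{u(i\mid z)}{w_i}\ge\sum_i\nu_i\,\mathrm{KL}(M_i\|M)+\mathrm{KL}(\nu\|w)+\log(1-\kappa).$$

Letting $\kappa\downarrow0$ shows that the minimax value is at most zero. The closure of $\mathcal D$ is compact, and each $F_{i,P}$ is lower semicontinuous on it with values in $(-\infty,\infty]$. A feasible point therefore exists. Applying (4) to a full-support $P$ shows that its $u$ is positive, so the weights stay positive.

**Regret.** Apply (4) with $P=P_t$:

$$\sigma_{P_t}^2(v_t)-\sigma_{P_t}^2(v_t^i)\le4B^2\,\mathbb E\big[\log w_{t+1,i}-\log w_{t,i}\mid\text{past}\big].$$

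If candidate $i$ has infinite expected total variance, there is nothing to prove. Otherwise this inequality shows inductively that $\log w_{t,i}\le0$ is integrable. Take expectations, sum over $t$, and use $w_{T+1,i}\le1$. ∎

### B.2 A local lower bound

**Lemma 2.** Let $P_\theta$, for $\theta$ near $0\in\mathbb R^k$, be a smooth family of full-support opponent laws. Suppose its Fisher matrix $F(\theta)$ is nonsingular at zero. Put $Y^\theta=Y(v^{P_\theta})$, let $J$ be the Gram matrix in $L^2(P_0)$ of the partial derivatives of $Y^\theta$ at zero, and set $\Gamma=\operatorname{tr}(F(0)^{-1}J)$. For every $\gamma<\Gamma$ and every neighborhood $U$ of zero, there is $c$ such that all learners satisfy

$$\sup_{\theta\in U}R_T(P_\theta)\ge\gamma\log T-c\qquad\text{for all }T.$$

*Proof.* We may assume $\gamma>0$. Let $(C_j)$ be an orthonormal basis of $\mathcal C_0$ in $L^2(P_0)$. Put

$$g_j(\theta)=\mathbb E_{P_0}[C_jY^\theta],\qquad\hat g_j=\mathbb E_{P_0}[C_jY(v_{n+1})].$$

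In the second expectation $v_{n+1}$ is held fixed, so $\hat g_j$ is a statistic of $n$ hands. On a small ball in $U$ we have $P_\theta\ge(1-\kappa)P_0$. By (3), the excess variance there is at least $(1-\kappa)\sum_j(\hat g_j-g_j(\theta))^2$.

Draw $\theta$ from a smooth density $\rho$ supported in that ball and having finite Fisher information. For a direction $e\ne0$, the van Trees inequality states that

$$\mathbb E(\hat g_j-g_j)^2\ge\frac{(\mathbb E\,\partial_eg_j)^2}{n\,\mathbb E[e^\top F(\theta)e]+\int(\partial_e\rho)^2/\rho}.$$

It follows by Cauchy–Schwarz from the integration-by-parts identity $\mathbb E[(\hat g_j-g_j)\,\partial_e\log(\rho P_\theta^{\otimes n})]=\mathbb E\,\partial_eg_j$.

For each $j$ with $\nabla g_j(0)\ne0$, take $e=F(0)^{-1}\nabla g_j(0)$. As the ball shrinks, both expectations on the right tend to $\Gamma_j=\nabla g_j(0)^\top F(0)^{-1}\nabla g_j(0)$. The derivatives of $Y^\theta$ lie in $\mathcal C_0$, so $\sum_j\Gamma_j=\Gamma$.

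For a small enough ball, the Bayes excess variance is therefore at least $\gamma/(n+c')$. Here $c'>0$ depends on neither $n$ nor the learner. Sum over $n<T$. ∎

### B.3 Proof of Theorem 2, Part 2

Use the family of Appendix A.4 with $\kappa=\eta/2$, on a small compact interval around zero. By (9), $\Gamma>(2-\eta/2)B^2$. Lemma 2 at $T=N^2$ shows that every learner has, for some $\theta$,

$$R_T(P_\theta)\ge(4-\eta)B^2\log N-O(1).$$

Let $v^i=v^{P_{\theta_i}}$ for $N$ equally spaced points $\theta_i$ of the interval. The map $\theta\mapsto Y^\theta$ is Lipschitz. By (3), the nearest candidate has excess variance $O(N^{-2})$, uniformly in $\theta$. Its total excess over $N^2$ hands is $O(1)$, and subtracting it proves the claim. ∎

## C Proofs for Tabular Opponents

By perfect recall, a hand visits each information set at most once. After $n$ hands, $n_I$ is binomial, and given $n_I$ the action counts at $I$ are multinomial. We use the standard bound

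$$\mathbb E\frac p{S+1}\le\min\Big\{p,\frac1{n+1}\Big\}\qquad\text{for }S\sim\mathrm{Bin}(n,p).\tag{10}$$

### C.1 Proof of Theorem 3

**Part 1.** Let $q_I$ be the Laplace estimate. Bounding relative entropy by $\chi^2$ and applying (10) to each action gives

$$\mathbb E\big[\mathrm{KL}(\pi_I\|q_I)\mid n_I\big]\le\sum_a\pi_I(a)^2\,\mathbb E\Big[\frac{n_I+k_I}{n_{I,a}+1}\,\Big|\,n_I\Big]-1\le\frac{k_I-1}{n_I+1}.$$

The chain rule gives $\mathrm{KL}(P\|Q)=\sum_IP(I)\,\mathrm{KL}(\pi_I\|q_I)$. Apply (10) to $n_I$, and then Theorem 1.

**Part 2: the learner.** Call an action $a$ at $I$ *final* if, for every $h\in I$, the subtree rooted at $ha$ has no opponent node. Call it *continuing* otherwise. By perfect recall, each information set has at most one immediately preceding opponent pair $(I,a)$. There are thus at most $m$ continuing pairs.

Split each opponent decision into two steps. The first selects a continuing action or, if final actions exist, a symbol "final". That symbol leads to a new node $h^\circ$, where the final action is chosen. The split changes neither the leaf law nor the space $X+\mathcal C_0$.

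Cut the tree at the nodes $h^\circ$. Give the cut tree the payoff $X^\circ$, equal to $v^P(h^\circ)$ at $h^\circ$ and to $X$ at its other leaves. Values strictly below $h^\circ$ are known exactly. Let $n_I^\circ$ count the observed final actions at $I$, and estimate $X^\circ$ by

$$\hat X(h^\circ)=\frac1{n_I^\circ+1}\sum_{a\text{ final}}n_{I,a}\,v^P(ha),$$

with $\hat X=X$ at the other leaves. Then $|\hat X|\le B$.

In the cut tree, the learner uses the values of $\hat X$ under the Laplace model $Q$ for first steps. Below the cut it uses the exact values.

**Part 2: the bound.** Let $C[Q,\zeta]$ denote the total correction in the cut tree built from the values of payoff $\zeta$ under $Q$. The learner's estimator differs from the oracle's by

$$\big(C[Q,\hat X]-C[P,\hat X]\big)+C[P,\hat X-X^\circ].$$

Theorem 1 applies to the first term for each realization of $\hat X$. The first steps have at most $m$ free parameters in total. By the calculation in Part 1, this term has expected squared norm at most $4B^2m/(n+1)$.

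For the second term, Section 3.2 shows that $-C[P,\zeta]$ is the orthogonal projection of $\zeta$ onto $\mathcal C_0$. Its norm is thus at most $\|\zeta\|_P$. Given $n_I^\circ=k$, the mean squared error of $\hat X(h^\circ)$ is

$$\frac{k\operatorname{Var}(v^P(hA_h)\mid h^\circ)+X^\circ(h^\circ)^2}{(k+1)^2}\le\frac{B^2}{k+1}.$$

Weighting by reach probabilities and using (10) gives $\mathbb E\|\hat X-X^\circ\|_P^2\le B^2m/(n+1)$.

By (3) and Minkowski's inequality, the expected excess variance is at most $9B^2m/(n+1)$. During the first $9m$ hands use $v=0$ instead, whose excess is at most $B^2$. Then

$$R_T(P)\le B^2\sum_{t\le T}\min\{1,9m/t\}\le9B^2m\log(1+T/m).$$

For $T\ge9m$, the last step holds because the sum is at most $9m\log(eT/(9m))$. For $T<9m$, it follows from $x\le9\log(1+x)$ on $[0,9]$.

**Part 3.** With probability $\frac12$, chance moves to a leaf $0$ with payoff zero. Otherwise it picks one of $m$ opponent nodes uniformly. At node $i$ the opponent chooses payoff $\pm B$, with mean $B\theta_i$.

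Put $e_0=0$ and $e_i=v(i)-v(0)-B\theta_i$. By (3), the excess variance equals the variance of $e$ under the chance move. Since $e=0$ with probability at least $\frac12$, we have $(\mathbb Ee)^2\le\frac12\mathbb Ee^2$. The excess is therefore at least $\frac1{4m}\sum_ie_i^2$.

Draw the $\theta_i$ independently and uniformly from $[-1,1]$. Given $k$ visits to node $i$, the beta posterior gives Bayes risk $2/(3(k+2))$ for $\theta_i$. The visit counts are independent of $\theta$ and have mean $n/(2m)$. By Jensen's inequality, the Bayes excess after $n$ hands is at least $B^2m/(3(n+4m))$. Sum over $n<T$. ∎

### C.2 Proof of Theorem 4

Let $(s_{I,j})_j$ be an orthonormal basis of the mean-zero functions in $L^2(\pi_I)$. Parametrize tabular opponents by

$$\pi_I^\theta=\Big(1+\sum_j\theta_{I,j}s_{I,j}\Big)\pi_I.$$

At zero, the score $L_{I,j}$ equals $s_{I,j}$ of the action taken at $I$, and is zero if $I$ is missed. These scores are orthogonal, with squared norms $P(I)$.

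For $C\in\mathcal C_0$, orthogonality of martingale increments gives

$$\mathbb E_P[L_{I,j}\Phi_PC]=\sum_{h\in I}P(h)C(h)\sum_a\pi_I(a)s_{I,j}(a)\big(v^P(ha)-v^P(h)\big)=\sum_a\pi_I(a)s_{I,j}(a)\,\mathbb E_P[CG_{I,a}].$$

By (7), $\partial_{I,j}Y^\theta=-\sum_a\pi_I(a)s_{I,j}(a)\Pi G_{I,a}$ at zero. Since $\sum_a\pi_I(a)G_{I,a}=0$, Parseval's identity in $a$ yields $\operatorname{tr}(F(0)^{-1}J)=\Gamma(P)$. Lemma 2 now proves the lower bound. Also $\sum_a\pi_I(a)\|G_{I,a}\|_P^2\le B^2P(I)$, so $\Gamma(P)\le B^2m$.

The Laplace estimate has coordinates

$$\hat\theta_{I,j}=\frac{\sum_{t\le n}L_{I,j}(z_t)+\sum_as_{I,j}(a)}{n_I+k_I}.$$

Hence $\sqrt n\,\hat\theta$ converges in law to $\mathcal N(0,F(0)^{-1})$. Given $n_I$, the fourth moment of $\hat\theta_{I,j}$ is $O((n_I+1)^{-2})$. Since $\mathbb E(n_I+1)^{-2}=O(n^{-2})$, the sequence $n\|\hat\theta\|^2$ is uniformly integrable.

The map $\theta\mapsto Y^\theta$ is polynomial on a bounded parameter set. The delta method therefore gives

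$$n\,\mathbb E\|Y^{\hat\theta}-Y^0\|_P^2\to\Gamma(P).$$

Apply (3) and sum over $n$. ∎

## D Proof of Corollary 1

**Validity.** For $|x|\le b<1$, we have $\log(1+x)\ge x-x^2/(2(1-b))$. Apply this with $x=\pm\lambda Z_t$. The conditional mean of $1\pm\lambda Z_t$ is at most $\exp(\pm\lambda(\mu_P-\mu_{Q_t}))$. Both processes

$$\exp\sum_{s\le t}\Big(\pm\lambda(Y_s-\mu_P)-\frac{\lambda^2Z_s^2}{2(1-\lambda B_Z)}\Big)$$

are therefore nonnegative supermartingales starting at one. By Ville's inequality, each ever reaches $2/\alpha$ with probability at most $\alpha/2$. This proves coverage.

**Stopping time.** Put $n_\star=2(\sigma_\star^2+B_Z\varepsilon)\log(2/\alpha)/\varepsilon^2$. With the stated bet, (6) is at most $\varepsilon$ exactly when

$$\sum_{s\le t}\big(2-Z_s^2/\sigma_\star^2\big)\ge n_\star.$$

The increments are at most $2$, so at $\tau_n=\min\{\tau,n\}$ this sum is at most $n_\star+2$. By (5), the conditional mean of $Z_t^2$ is at most $\sigma_\star^2+4B^2\,\mathrm{KL}(P\|Q_t)$. Optional stopping gives

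$$\mathbb E\tau_n\le n_\star+2+\frac{4B^2}{\sigma_\star^2}\,\mathbb E\sum_{t\le\tau_n}\log\frac{P(z_t)}{Q_t(z_t)}.$$

The last sum splits over information sets. Let $W_I$ be the multinomial coefficient of the action counts at $I$ through hand $\tau_n$. The observed action sequence at $I$ has probability at most $1/W_I$ under $\pi_I$. Laplace's rule assigns it probability $\big(W_I\binom{n_I+k_I-1}{k_I-1}\big)^{-1}$. The contribution of $I$ is thus at most $(k_I-1)\log(1+n_I)$ on every path.

Wald's identity gives $\mathbb En_I=P(I)\,\mathbb E\tau_n$. Jensen's inequality then proves the stated bound with $\tau_n$ in place of $\tau$. Its right side is logarithmic in $\mathbb E\tau_n$, so these means are bounded uniformly in $n$. Monotone convergence completes the proof. ∎
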